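\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE \bf Memory Requirements for the Identification of Switched Autoregressive Systems from Large Noisy Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algebraic method identifies a switched autoregressive system with $n$ modes and $p$ regressors from a moment matrix whose size is independent of the number $N$ of measurements. For fixed $n$, this matrix has on the order of $p^{2n}$ distinct entries. We study how far any algorithm can reduce this memory. Let $D=\binom{n+p}{n}$, $n\ge2$ and $p\ge4n$. Every randomized one-pass algorithm that attains error $O(N^{-1/2})$ on all records with a small fixed excitation constant needs $\Omega(D\log N)$ bits as $N\to\infty$. Conversely, $O(n^2D\log N)$ bits suffice if the noise is i.i.d.\ with $4n$ known moments and the residual of every wrong model is persistently exciting of order $p$. For fixed $n$, the optimal memory is then of order $p^n\log N$. With excitation of order one, our upper bound is larger by a factor $p$. We also give matching bounds for noiseless finite-precision data, and a lower bound for several passes. Our algorithms end with an exhaustive search, so they save memory but not time.
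\end{abstract}

\section{Introduction}

Switched autoregressive (SAR) models describe processes that alternate between several linear behaviors. They are hard to identify because the active behavior is not observed. When data are collected continuously by a small device, there is a second difficulty: the record may be too long to keep.

The algebraic approach of Vidal, Soatto, Ma and Sastry \cite{VSMS} removes the switching by multiplying the equations of the $n$ modes. With $p$ regressors, the product is linear in a Veronese vector of length $D=\binom{n+p}{n}$. Hojjatinia, Lagoa and Dabbene \cite{HLD,HLD2} adapted this approach to long noisy records. They accumulate a noise-corrected $D\times D$ moment matrix in one pass and then discard the data. The matrix has $\binom{2n+p}{2n}$ distinct entries, although the system has only $np$ coefficients.

Smaller representations have been sought in several ways. The recursive identifier of \cite{V08} stores one vector of length $D$, but its convergence theory concerns noiseless data whose excitation recurs uniformly in time. The methods of \cite{DOB,GFKB} work directly with the coefficients and face a nonconvex problem. For the related problem of subspace clustering, Sheehan, Gonon and Davies \cite{SGD} compress the moment matrix to $O(D\cdot\mathrm{rank})$ numbers, and they ask whether such statistics have minimal dimension. For a SAR system the rank is $D-1$, so their compression gives no saving.

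On the negative side, streaming linear regression needs memory quadratic in the dimension \cite{CW}, and there are tradeoffs between memory and sample size for independent data \cite{SSV,MST}. We know of no earlier memory lower bound for the identification of switched systems.

In this paper, we show that the required memory is that of one Veronese \emph{vector}, up to factors polynomial in $n$ and $p$. The lower bound applies to every one-pass algorithm that handles arbitrary switching. It rests on a record whose first half is compatible with many systems. The second half selects one of them, and in doing so selects which numbers from the first half must be remembered. As in the moment method, excitation is required only of the record as a whole. The upper bounds use the fact that most Veronese monomials are delayed copies of others. For fixed $n$, the bounds have the same order $p^n$ for noiseless data, and for noisy data under excitation of order $p$.

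Several of our tools are classical: one-way communication arguments \cite{KNR}, interpolation lattices \cite{CY}, fingerprints \cite{KR} and instrumental variables \cite{SS}. The idea of completing a stream so that all but one of its items become irrelevant appears in streaming lower bounds for vertex cover \cite{CCHM}.

\subsection{Paper Organization}

Section~\ref{stat} states the problem, and Section~\ref{noiseless} treats noiseless data. Section~\ref{lower} proves the lower bounds. Section~\ref{noisy} gives the algorithm for noisy data. The bounds are compared in Section~\ref{compare}, and Section~\ref{concl} lists what remains open.

\subsection{Notation}

A \emph{form} is a homogeneous polynomial. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The second smallest eigenvalue is $\lambda_2$. Logarithms are in base two. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ in memory bounds are absolute. We set
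\[
\mathcal A(q,d)=\{\alpha\in\mathbb Z_{\ge0}^q:\ \alpha_1+\dots+\alpha_q=d\}.
\]

\section{Problem Statement}\label{stat}

\subsection{System Model}

Let $n\ge2$, $n_a\ge0$, $n_c\ge1$ and $p=n_a+n_c$. We consider
\begin{align*}
x_k&=\theta_{\sigma(k)}^Tz_k\quad(p<k\le N),\qquad y_k=x_k+\eta_k,\\
z_k&=[u_{k-1},\dots,u_{k-n_c},x_{k-1},\dots,x_{k-n_a}]^T.
\end{align*}
The switching sequence $\sigma(k)\in\{1,\dots,n\}$ is arbitrary and unknown. The \emph{record} consists of the samples $(u_{k-1},y_k)$, $k=1,\dots,N$. A system is a tuple $\theta=(\theta_1,\dots,\theta_n)$. The distance $d(\theta,\theta')$ is the minimum of $\|\theta-\theta'\|_\infty$ over relabelings of the modes.

\begin{assumption}\label{a1}
The system belongs to $\Theta=[-1,1]^{np}$. The sequences $u$ and $x$ are deterministic, with $|u_k|,|x_k|\le1$. The noise is i.i.d.\ with a known law, and $E\eta_k^{4n}<\infty$. Zero noise is allowed.
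\end{assumption}

Write $r_k=(x_k,z_k)$ and
\[
P_\theta(x,z)=\prod_{i=1}^n(x-\theta_i^Tz).
\]
A candidate $\theta'$ can generate the noiseless record exactly when its \emph{residual} $P_{\theta'}(r_k)$ vanishes for all $k>p$. Let $\mathcal K=\{k:3p<k\le N\}$, $1\le L\le p$ and $0<\gamma\le1$.

\begin{assumption}[excitation of order $L$]\label{a2}
For all $\theta'\in\Theta$ and $h\in\R^L$,
\[
\frac1N\sum_{k\in\mathcal K}\Big(\sum_{j=0}^{L-1}h_jP_{\theta'}(r_{k-j})\Big)^2\ge\gamma\,\|h\|^2\,d(\theta,\theta')^2 .
\]
\end{assumption}

This is the classical persistence of excitation condition, applied to the residual of each wrong model. It becomes stronger as $L$ grows. For distinct modes, the case $L=1$ follows from the rank condition behind the method of \cite{HLD} (Lemma~\ref{rank}).

\subsection{Problem Definition}

A \emph{one-pass algorithm with memory $S$} reads the samples in order and keeps $S$ bits between consecutive samples. Each update is an arbitrary measurable function of the state, the sample, the time and a random seed. The output is a function of the final state and the seed. The algorithm knows $n$, $n_a$, $n_c$, $N$, $L$ and $\gamma$. In our lower bounds the seed is free. In our upper bounds, all stored random numbers count as memory.

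\begin{problem}\label{p1}
Find the least memory needed to output $\hat\theta$ with $d(\theta,\hat\theta)\le\epsilon$, with probability at least $0.9$, on every record satisfying Assumptions~\ref{a1} and~\ref{a2}.
\end{problem}

\begin{problem}\label{p2}
Suppose that there is no noise, and that all samples and coefficients are multiples of $2^{-B}$ in $[-1,1]$. Suppose that exactly one such system, up to relabeling, can generate the record. Find the least memory needed to output it with probability at least $0.9$.
\end{problem}

\section{Noiseless Case}\label{noiseless}

\subsection{Hybrid Decoupling Constraint}

Let $\nu(r)\in\R^D$ list the monomials of degree $n$ in $r$, and write $P_\theta(r)=c(\theta)^T\nu(r)$. The method of \cite{HLD} estimates
\[
\overline{\mathcal M}_N=\frac1N\sum_{k\in\mathcal K}\nu(r_k)\nu(r_k)^T,
\]
and it requires $c(\theta)$ to span the null space of this matrix.

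\begin{lemma}\label{rank}
Suppose $\|\theta_i-\theta_j\|_\infty\ge\Delta>0$ for $i\ne j$. There is $c_0=c_0(n,p,\Delta)>0$ such that, for all $\theta'\in\Theta$,
\[
\frac1N\sum_{k\in\mathcal K}P_{\theta'}(r_k)^2\ge c_0\,\lambda_2(\overline{\mathcal M}_N)\,d(\theta,\theta')^2.
\]
\end{lemma}

\pf
Put $v=c(\theta')-c(\theta)$. Substituting $x=\theta_i^Tz$ in $P_{\theta'}-P_\theta$ gives $\prod_j(\theta_i-\theta'_j)^Tz$. A product of nonzero linear forms is nonzero, so compactness gives $C_1=C_1(n,p)$ with
\[
\prod_j\|\theta_i-\theta_j'\|_\infty\le C_1\|v\|\qquad\text{for every } i.
\]
If $C_1\|v\|<(\Delta/2)^n$, each $\theta_i$ is at distance less than $\Delta/2$ from some $\theta'_j$. This matching is a bijection, and the other $n-1$ factors exceed $\Delta/2$. Hence $d(\theta,\theta')\le C_1(2/\Delta)^{n-1}\|v\|$. Otherwise, $d(\theta,\theta')\le2\le2C_1(2/\Delta)^n\|v\|$.

The coefficient of $x^n$ is $0$ in $v$ and $1$ in $c(\theta)$. The distance from $v$ to the line through $c(\theta)$ is therefore at least $\|v\|/\|c(\theta)\|\ge(1+p)^{-n}\|v\|$. The left side of the claim equals $v^T\overline{\mathcal M}_Nv$, and the result follows.
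\eop

\subsection{A Reformulation in Terms of Delays}

Call a monomial of degree $n$ in $r_k$ \emph{basic} if it contains $x_k$ or $u_{k-1}$. Any other monomial remains a monomial in $r_k$ when all its time indices are advanced by one. Thus every entry of $\nu(r_k)$ equals $\mu(r_{k-l})$ for some basic $\mu$ and some $0\le l<p$. The number $b$ of basic monomials satisfies
\begin{equation}\label{b}
n<b\le2\binom{n+p-1}{n-1}\le\frac{2nD}{p}.
\end{equation}

\begin{thm}\label{exact}
If $N\le2^{npB}$, Problem~\ref{p2} can be solved with $O(n^2DB)$ bits.
\end{thm}

\pf
There are at most $J=2^{np(B+2)}$ candidate systems. Choose a prime $\pi\in[10NJ,20NJ]$ and a uniform $\omega\in\mathbb F_\pi$. Regard dyadic rationals as elements of $\mathbb F_\pi$. Store $\omega$, the first and last $2p$ samples, and the sums $\sum_{k=p+1}^N\omega^k\mu(r_k)$ for basic $\mu$. This takes $O(bnpB)=O(n^2DB)$ bits.

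A delay by $l$ multiplies such a sum by $\omega^l$, up to boundary terms that involve only the stored samples. We can therefore compute
\[
f_{\theta'}(\omega)=\sum_{k=p+1}^N\omega^kP_{\theta'}(r_k)
\]
for every candidate. Output one with $f_{\theta'}(\omega)=0$. The true system qualifies.

For a wrong candidate, some $P_{\theta'}(r_k)$ is a nonzero real number. Each of its $n$ factors, multiplied by $4^B$, is a nonzero integer of size at most $(1+p)4^B<\pi$. So $f_{\theta'}$ is a nonzero polynomial over $\mathbb F_\pi$ and has at most $N$ roots. The error probability is at most $JN/\pi\le0.1$.
\eop

\section{Lower Bounds on Memory}\label{lower}

\subsection{On Interpolation Lattices}

We recall the principal lattice; see \cite{CY}. For $\alpha\in\mathcal A(q,d)$ with $d\ge1$, define
\[
\Pi_\alpha(v)=\prod_{a=1}^q\ \prod_{0\le l<\alpha_a}\big(d\,v_a-l(v_1+\dots+v_q)\big).
\]

\begin{lemma}\label{lattice}
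A form of degree $d$ vanishes on $\mathcal A(q,d)\setminus\{\alpha\}$ if and only if it is a multiple of $\Pi_\alpha$. Only the zero form vanishes on all of $\mathcal A(q,d)$.
\end{lemma}

\pf
We have $\Pi_\alpha(\alpha)\ne0$. Any other lattice point $\alpha'$ has a coordinate $\alpha'_a<\alpha_a$, so $\Pi_\alpha(\alpha')=0$. The number of lattice points equals the dimension of the space of forms. Hence the $\Pi_\alpha$ are a basis, and both claims follow.
\eop

\subsection{From Points to Trajectories}

Consecutive regressors overlap, so they cannot be prescribed freely. We spend one mode to overcome this. Let $\bar\theta$ be the mode $x_k=u_{k-n_c}/2$. Let $\rho$ be the power of two with
\[
\frac1{4(n+p)}<\rho\le\frac1{2(n+p)}.
\]
The \emph{burst} of a point $(e,z)\in\R\times\R^p$ occupies a slot of $6p$ samples, with local times $-4p<k\le2p$. Write $z^{(j)}$ for the entries of $z$. The input is
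\[
u_{-j}=\rho z^{(j)}\ \ (1\le j\le n_c),\qquad u_{-j}=2\rho z^{(j)}\ \ (n_c<j\le p),
\]
and zero at other times. The output is $x_k=u_{k-n_c}/2$ for $k\ne0$, and $x_0=\rho\bar\theta^Tz+\rho^2e$.

Then $z_0=\rho z$, and $r_k=0$ for $|k|\ge p$. The burst follows mode $\bar\theta$ at all times except $k=0$. At that time it follows the mode $\bar\theta+\rho\ell$, for any linear form $\ell$ with $e=\ell(z)$. Here we identify $\ell$ with its coefficient vector.

Given two lists of at most $nD$ points each and $N\ge12npD$, we build a record as follows. The first $\lfloor N/2\rfloor$ samples contain $\lfloor N/(12npD)\rfloor$ copies of each burst of the first list, padded with zeros. The remaining samples do the same for the second list. Noise is then added.

\begin{lemma}\label{embed}
Let $\ell_1=0,\ell_2,\dots,\ell_n$ be distinct linear forms with $\|\ell_i\|_1\le n+p$. Suppose that:
\begin{enumerate}[(a)]
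\item every listed point has $z\in[0,n]^p$ and lies on a hyperplane $e=\ell_i(z)$;
\item every form of degree $n$ that vanishes at all listed points is a multiple of $\prod_i(e-\ell_i(z))$.
\end{enumerate}
Then the record is generated by the system $\theta_i=\bar\theta+\rho\ell_i$ and meets the bounds of Assumption~\ref{a1}. There is $\gamma_0>0$, independent of $N$, such that $\lambda_2(\overline{\mathcal M}_N)\ge\gamma_0$ and Assumption~\ref{a2} holds with $L=p$ and $\gamma=\gamma_0$. One $\gamma_0$ serves for any compact family of such forms and lists.
\end{lemma}

\pf
The first statement follows from (a), since $\rho n\le1/2$ and $\rho\|\ell_i\|_1\le1/2$.

The map $(e,z)\mapsto r_0$ is a linear isomorphism. By (b), the sum of $\nu(r_0)\nu(r_0)^T$ over the listed points has corank one. Its second eigenvalue is bounded below on a compact family, and so is the separation of the modes. Each burst occurs at least $N/(24npD)$ times. Hence $\lambda_2(\overline{\mathcal M}_N)$ is bounded below, and Lemma~\ref{rank} gives excitation of order one.

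In each slot, the residual of any $\theta'$ is a sequence $f$ supported on $|k|<p$. For $h\in\R^p$, the convolution $h*f$ is supported on $-p<k<2p$. These times lie in the slot and in $\mathcal K$. A convolution of nonzero finite sequences is nonzero, so compactness gives $\|h*f\|\ge c_p\|h\|\|f\|$ with $c_p>0$. Summing over the slots gives excitation of order $p$.
\eop

In each mode of these systems, the absolute values of the autoregressive coefficients sum to at most $1/2$. The systems are therefore stable under arbitrary switching.

\subsection{A Family of Hard Records}

Let $p\ge4$, and write $p=1+q+2m$ with $q,m\ge1$. Split the coordinates as
\[
z=(t,\alpha,\beta,\xi)\in\R\times\R^q\times\R^m\times\R^m .
\]
Let $X$ be an array of numbers $X(\alpha,i,j)\in[0,1]$, indexed by $\alpha\in\mathcal A(q,n-2)$ and $1\le i,j\le m$. Let $\mathbf e_i$ be the $i$-th unit vector. The \emph{first list} consists of the points
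\begin{equation}\label{first}
e=1,\qquad z=\big(1,\ \alpha,\ \mathbf e_i,\ X(\alpha,i,\cdot)\big),
\end{equation}
one for each pair $(\alpha,i)$.

A \emph{query} is a pair $(\alpha^*,j^*)$. With $X$, it defines $n$ distinct linear forms:
\begin{align*}
&\text{the zero form;}\\
&\text{the $n-2$ selectors}\quad (1+l)t-\alpha_a\qquad(1\le a\le q,\ 0\le l<\alpha^*_a);\\
&\text{the target}\quad t+\xi_{j^*}-\textstyle\sum_iX(\alpha^*,i,j^*)\beta_i.
\end{align*}
The \emph{second list} contains $(\ell(z),z)$ for each of the first $n-1$ forms $\ell$ and each $z\in\mathcal A(p,n)$. It also contains $(t+\xi_{j^*},z)$ for each $z\in\mathcal A(p,n)$ with $\beta=0$.

The lists have at most $D$ and $nD$ points, respectively. The first does not depend on the query, and the second does not depend on $X$.

\begin{lemma}\label{hard}
For every $X$ and every query, the hypotheses of Lemma~\ref{embed} hold.
\end{lemma}

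\pf
The bounds on the forms and on $z$ are immediate. The points of the second list lie on the hyperplanes by construction.

The point (\ref{first}) lies on the hyperplane of selector $(a,l)$ exactly when $\alpha_a=l$. If $\alpha\ne\alpha^*$, then $\alpha_a<\alpha_a^*$ for some $a$, so a selector contains the point. If $\alpha=\alpha^*$, the point lies on the target hyperplane and on none of the others. This proves (a).

Let a form $Q$ of degree $n$ vanish on both lists. By Lemma~\ref{lattice}, it vanishes on each of the first $n-1$ hyperplanes. So $Q=RQ_1$, where $R$ is the product of their equations and $Q_1$ is linear. Restrict these forms to the target hyperplane, with $z$ as coordinates.

By Lemma~\ref{lattice} again, $Q$ vanishes on $\{\beta=0\}$. Every factor of $R$ contains $\xi_{j^*}$ with coefficient one, so $R$ is not identically zero there. Hence $Q_1$ vanishes on $\{\beta=0\}$. It also vanishes at the $m$ points (\ref{first}) with $\alpha=\alpha^*$, because $R\ne0$ at those points. They have $\beta=\mathbf e_1,\dots,\mathbf e_m$, so $Q_1$ vanishes on the whole target hyperplane. This proves (b).
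\eop

\subsection{An Example of the Construction}

Take $n=3$, $p=5$ and $z=(t,\alpha_1,\alpha_2,\beta,\xi)$. The first list has two points, both with $e=1$:
\[
z=(1,1,0,1,X_1),\qquad z=(1,0,1,1,X_2).
\]
It is compatible with each of the two triples of forms
\[
\{0,\ t-\alpha_1,\ t+\xi-X_1\beta\},\qquad\{0,\ t-\alpha_2,\ t+\xi-X_2\beta\}.
\]
The second half of the record reveals which triple is correct, but says nothing about the coefficient of $\beta$. Both $X_1$ and $X_2$ must therefore be remembered, although only one appears in the answer.

\subsection{The One-Pass Bound}

Choose $m$ to maximize the number of entries of $X$, and call this number
\[
K(n,p)=\max_m\ m^2\binom{n+q-3}{n-2},\qquad q=p-1-2m .
\]

\begin{thm}\label{main}
Let $n\ge2$, $p\ge4$ and $N\ge12npD$. There is $\gamma_0=\gamma_0(n,p)>0$ such that the following hold.
\begin{enumerate}[(i)]
\item Let $L\le p$, $\gamma\le\gamma_0$ and $\epsilon\le1/(16(n+p))$. For every noise law, every one-pass algorithm for Problem~\ref{p1} has memory
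\[
S\ge0.4\,K(n,p)\left\lfloor\log\frac1{8(n+p)\epsilon}\right\rfloor .
\]
\item If $B\ge4\log(4(n+p))$, every one-pass algorithm for Problem~\ref{p2} has memory $S\ge0.2\,K(n,p)B$.
\item $K(n,p)\ge D/(n+p)^6$, and $K(n,p)\ge D/600$ if $p\ge4n$.
\end{enumerate}
Statements (i) and (ii) remain true if the algorithm is promised a stable system and $\lambda_2(\overline{\mathcal M}_N)\ge\gamma_0$.
\end{thm}

\pf
(i) The arrays and queries form a compact family. Let $\gamma_0$ be given by Lemmas~\ref{embed} and~\ref{hard}, minimized over the finitely many choices of $n_c$. Let $B'\ge1$ be the integer part in the statement, so that $\epsilon<\rho2^{-B'-1}$.

Draw the entries of $X$ independently and uniformly from the $2^{B'}$ multiples of $2^{-B'}$ in $[0,1)$. Let $\Sigma$ be the state after the first half of the record, and let $\mathcal R$ be the seed. Neither depends on the query.

Fix an entry $X(\alpha^*,i,j^*)$. Given $(\Sigma,\mathcal R)$, continue the algorithm on the second half for the query $(\alpha^*,j^*)$, with fresh noise. This needs no knowledge of $X$. With probability at least $0.9$, the output has error at most $\epsilon$. After subtracting $\bar\theta$, we recognize the target by its coefficient of $\xi_{j^*}$, which is $\rho$ for the target and $0$ for the other modes. Its coefficient of $\beta_i$ is $-\rho X(\alpha^*,i,j^*)$, so rounding recovers the entry.

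The binary entropy of $0.1$ is less than $0.47$. Fano's inequality gives
\[
I\big(X(\alpha^*,i,j^*);\Sigma\mid\mathcal R\big)\ge0.9B'-0.47\ge0.4B'.
\]
The entries are independent of each other and of $\mathcal R$. So $I(X;\Sigma\mid\mathcal R)$ is at least the sum of these quantities, and
\[
S\ge I(X;\Sigma\mid\mathcal R)\ge0.4\,K(n,p)B'.
\]

(ii) Repeat the argument without noise and with $B'=B-2\log(1/\rho)\ge B/2$. All samples and coefficients are multiples of $\rho^22^{-B'}=2^{-B}$. The system is unique by property (b).

(iii) For a given $m$, the number of entries divided by $D$ is
\[
\frac{m^2n(n-1)}{(p+n)(p+n-1)}\prod_{i=1}^{n-2}\Big(1-\frac{2m+2}{p+i}\Big).
\]
If $p\ge4n$, take $m=\lfloor p/(4n)\rfloor\ge p/(8n)$. The fraction is at least $1/200$, and the product is at least $(1-1/n)^{n-2}>1/3$. For general $p$, the choice $m=1$ gives $\binom{n+p-6}{n-2}\ge D/(n+p)^6$ entries.
\eop

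\subsection{Several Passes}

We use the following result of Razborov \cite{Raz}. Two parties hold subsets $U,V$ of a set $\mathcal U$, with the promise $|U\cap V|\le1$. Any randomized protocol that decides whether the subsets intersect, with error at most $0.1$, exchanges $\Omega(|\mathcal U|)$ bits, even with shared randomness.

\begin{thm}\label{passes}
Let $n,p\ge2$, $N\ge12npD$, $L\le p$ and $\epsilon\le1/(8(n+p))$. There is $\gamma_1(n,p)>0$ such that, for $\gamma\le\gamma_1$, an algorithm that solves Problem~\ref{p1} with $T$ passes and memory $S$ satisfies
\[
TS=\Omega\left(\binom{n+p-2}{n-1}\right).
\]
\end{thm}

\pf
Identify $v=(v_0,\dots,v_p)$ with the point $(e,z)$ given by $e=\sum_av_a$ and $z^{(a)}=e-v_a$ for $1\le a\le p$. This is a linear isomorphism. Let $\mathcal A=\mathcal A(p+1,n-1)$, and let $\mathcal U$ consist of its $\binom{n+p-2}{n-1}$ points with $v_0=0$.

The first party uses the list $\mathcal A\setminus U$. The second uses $\mathcal A\setminus V$ together with the points $(0,z)$, $z\in\mathcal A(p,n)$. Each generates the noise for its own half of the record. They run the algorithm by exchanging its state, and both learn the output after at most $2TS$ bits.

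Suppose $U\cap V=\{\alpha\}$. The factors of $\Pi_\alpha$ define the hyperplanes
\[
e=\frac{n-1}{n-1-l}\,z^{(a)}\qquad(1\le a\le p,\ 0\le l<\alpha_a).
\]
Together with $e=0$, they contain all listed points. A form of degree $n$ vanishing on both lists is divisible by $e$, by Lemma~\ref{lattice}. Since $e\ne0$ on $\mathcal A$, the same lemma shows that it is a multiple of $e\Pi_\alpha$. So Lemma~\ref{embed} applies, with one constant $\gamma_1$ for the finitely many pairs $(U,V)$.

Since $\epsilon<\rho/2$, a successful output reveals how many modes differ from $\bar\theta$ in each coordinate. These numbers are the entries of $\alpha$. The parties accept only if the decoded point lies in both $U$ and $V$, which they check with two more bits. If $U\cap V$ is empty, this check fails whatever the algorithm does. Hence $2TS+2=\Omega(|\mathcal U|)$. Since $S\ge1$, the claim follows.
\eop

\section{Identification in the Presence of Noise}\label{noisy}

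The fingerprint of Theorem~\ref{exact} cannot average out noise. We replace it by correlations with a few random instruments. Each instrument supplies $L$ equations, one for each delay, and these equations share the same stored numbers.

\subsection{On the Delayed Monomials}

Let $w_k$ list the values $\mu(r_{k-l})$ for basic $\mu$ and $0\le l<2p$. It involves only the last $3p$ samples. By (\ref{b}), its length $W=2pb$ is at most $4nD$. For $0\le j<L$, every monomial of $P_{\theta'}(r_{k-j})$ occurs in $w_k$. Placing the coefficients of $P_{\theta'}$ accordingly gives a $W\times L$ matrix $A(\theta')$ with
\[
A(\theta')^Tw_k=[P_{\theta'}(r_k),\dots,P_{\theta'}(r_{k-L+1})]^T .
\]

We correct for noise as in \cite{HLD}. Define $H_0=1$ and
\[
H_i(y)=y^i-\sum_{j=1}^i\binom ij E[\eta^j]\,H_{i-j}(y).
\]
By induction, $EH_i(x+\eta)=x^i$. Each entry of $w_kw_k^T$ is a monomial in the inputs and outputs. Collect equal factors and replace each power $x_t^i$ by $H_i(y_t)$. Since the noise is independent in time, the resulting matrix $\widehat M_k$ has mean $w_kw_k^T$.

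\subsection{Identification Algorithm}

\noindent\emph{Algorithm 1:} Set $s=\lceil2np/L\rceil$.
\begin{enumerate}[Step 1.]
\item Draw a $W\times s$ matrix $G$ with independent standard normal entries.
\item Accumulate the $W\times s$ matrix $Y=\frac1N\sum_{k\in\mathcal K}\widehat M_kG$. The entries of $\widehat M_k$ are generated one at a time and are not stored.
\item Output a minimizer $\hat\theta$ of $\|Y^TA(\theta')\|_F$ over the points of $\Theta$ whose entries are multiples of $1/N$.
\end{enumerate}

\begin{thm}\label{upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $N$ be large enough in terms of $n$, $p$ and the noise law. Algorithm~1 can be implemented with
\[
O\Big(n^2\,\frac pL\,D\log N\Big)
\]
bits so that, with probability at least $0.9$,
\[
d(\theta,\hat\theta)\le\frac{C}{\gamma^2\sqrt N}.
\]
The constant $C$ depends only on $n$, $p$ and the noise law. For fixed $n$ and a fixed noise law, it is bounded by a polynomial in $p$.
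\end{thm}

\pf See the Appendix.

\section{Comparison of the Bounds}\label{compare}

Theorems~\ref{exact}, \ref{main} and~\ref{upper} give the following.

\begin{cor}
Let $n\ge2$ and $p\ge4n$.
\begin{enumerate}[(i)]
\item Fix $L=p$, $\gamma\le\gamma_0$ and a constant $C'\ge C/\gamma^2$, and let $\epsilon=C'/\sqrt N$. For all large $N$, the least memory in Problem~\ref{p1} lies between $(D\log N)/4000$ and $O(n^2D\log N)$.
\item If $B\ge4\log(4(n+p))$ and $12npD\le N\le2^{npB}$, the least memory in Problem~\ref{p2} lies between $DB/3000$ and $O(n^2DB)$.
\end{enumerate}
\end{cor}

The table shows the orders of magnitude for fixed $n$ in these regimes. For comparison, the moment matrix of \cite{HLD} takes on the order of $p^{2n}\log N$ bits.

\begin{center}
\begin{tabular}{l|c|c}
\hline\hline
data & lower bound & upper bound\\ \hline
noiseless, $B$ bits per number & $p^nB$ & $p^nB$\\
noisy, excitation of order $p$ & $p^n\log N$ & $p^n\log N$\\
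noisy, excitation of order $1$ & $p^n\log N$ & $p^{n+1}\log N$\\
\hline\hline
\end{tabular}
\end{center}

For all $n\ge2$, $p\ge4$ and $L\le p$, the coefficients of $\log N$ in the two noisy bounds differ by a factor polynomial in $n+p$. When $n=p$, for instance, both equal $4^n$ up to polynomial factors. In that case the moment matrix has about $6.75^n$ distinct entries, and the system has $n^2$ coefficients.

\section{Conclusion and Future Work}\label{concl}

Up to polynomial factors, one-pass identification of a SAR system under arbitrary switching requires the memory of one Veronese vector. For a fixed number of modes and excitation of order $p$, the storage of the moment method can be reduced from order $p^{2n}$ to order $p^n$, and no further. The lower bound holds for stable systems with distinct modes, and it holds without noise.

Three questions remain. With noise and excitation of order one, our bounds differ by a factor $p$. We have not estimated $\gamma_0$, so the noisy bounds are shown to match only as $N\to\infty$, whereas the noiseless bounds match for records of length $12npD$. Finally, both algorithms end with an exhaustive search, and we do not know whether the same memory can be attained in time polynomial in $D$ and $N$.

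\appendix
\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{upper}:}
Put
\[
M=\frac1N\sum_{k\in\mathcal K}w_kw_k^T,\qquad \widehat M=\frac1N\sum_{k\in\mathcal K}\widehat M_k,\qquad F(\theta')=G^TMA(\theta').
\]
Then $MA(\theta)=0$ and $\|M\|\le W$. Let $\Lambda=n\sqrt p\,(1+p)^n$. The coefficients of each factor of $P_{\theta'}$ have $\ell_1$ norm at most $1+p$. Changing one factor at a time, we obtain on $\Theta$
\[
\|A(\theta')\|_F\le\Lambda,\qquad\|A(\theta')-A(\theta'')\|_F\le\Lambda\,d(\theta',\theta'').
\]
By Markov's inequality, $\|G\|_F\le\Gamma:=10\sqrt{sW}$ with probability at least $0.99$. On this event, $F$ is Lipschitz with constant $\Lambda_1=\Gamma W\Lambda$.

\medskip\noindent\emph{One wrong model.}
Let $d=d(\theta,\theta')>0$ and $A'=A(\theta')-A(\theta)$. Since $MA(\theta)=0$, Assumption~\ref{a2} gives
\[
\gamma d^2\|h\|^2\le h^TA'^TMA'h\le\Lambda d\,\|h\|\,\|MA(\theta')h\|.
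\]
So the $s$ rows of $F(\theta')$ are independent centered Gaussian vectors in $\R^L$, with covariance at least $(\gamma d/\Lambda)^2I$. We have $sL\ge2np$, and a standard normal variable lies in $[-a,a]$ with probability at most $a$. Diagonalizing the covariance gives
\begin{equation}\label{ball}
\Pr\{\|F(\theta')\|_F\le\tau\}\le\Big(\frac{\tau\Lambda}{\gamma d}\Big)^{2np}.
\end{equation}

\medskip\noindent\emph{All wrong models.}
Fix $\epsilon>0$ and set $\kappa=\gamma^2/(6400\Lambda_1\Lambda^2)$. For $i\ge0$, consider the shell $2^i\epsilon\le d(\theta,\theta')<2^{i+1}\epsilon$ in $\Theta$. After relabeling, its points lie in a cube of side $2^{i+2}\epsilon$. Divide this cube into at most $(2^{i+3}\Lambda_1/\kappa)^{np}$ cubes of side at most $\kappa\epsilon/\Lambda_1$. Choose one point of the shell in each small cube that meets it.

If $\|G\|_F\le\Gamma$ and $\|F\|_F\le\kappa\epsilon$ somewhere in the shell, then $\|F\|_F\le2\kappa\epsilon$ at a chosen point. By (\ref{ball}), the latter event has probability at most
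\[
\Big(\frac{2^{i+3}\Lambda_1}{\kappa}\Big)^{np}\Big(\frac{2\kappa\Lambda}{2^i\gamma}\Big)^{2np}=\Big(\frac{2^{-i}}{200}\Big)^{np}.
\]
These probabilities sum to at most $0.01$. Thus, with probability at least $0.98$, we have $\|G\|_F\le\Gamma$ and
\begin{equation}\label{sep}
\|F(\theta')\|_F>\kappa\epsilon\quad\text{whenever }d(\theta,\theta')\ge\epsilon.
\end{equation}

\medskip\noindent\emph{Noise.}
Every entry of $\widehat M_k$ has variance at most some $V\ge1$ that depends only on $n$ and the noise law. The matrices $\widehat M_k$ and $\widehat M_l$ are independent when $|k-l|\ge3p$. Hence $E\|\widehat M-M\|_F^2\le6pW^2V/N$. With probability at least $0.99$,
\[
\|\widehat M-M\|_F\le\delta:=10W\sqrt{6pV/N}.
\]

\medskip\noindent\emph{Finite precision.}
For large $N$, Markov's inequality shows that, with probability at least $0.99$, $\max_k|y_k|\le N$ and $\sum_k\|\widehat M_k\|_F\le N^2$. We may also assume $\Gamma\le N$.

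Keep the last $3p$ samples to precision $N^{-2n-1}$ and the entries of $G$ to precision $N^{-2}$. Round each entry of each increment $\widehat M_kG$ to a multiple of $1/N$. The entries of $\widehat M_k$ are fixed polynomials of degree at most $2n$ in the samples. These roundings therefore change $Y$ by at most $C_2/N$, where $C_2$ depends only on $n$, $p$ and the noise law. For large $N$, the computed matrix satisfies
\begin{equation}\label{Y}
\|Y-MG\|_F\le2\Gamma\delta .
\end{equation}

On the events above, all partial sums are bounded by $2N^3$. If a stored number leaves its range, the algorithm returns an arbitrary answer. It stores $2sW$ numbers of $O(\log N)$ bits, and $3p$ samples of $O(n\log N)$ bits. Since $np\le W$ and $sW\le12n^2(p/L)D$, the memory bound follows.

\medskip\noindent\emph{Error of the estimate.}
Take $\epsilon=5\Gamma\Lambda\delta/\kappa$. All the events above hold together with probability at least $0.96$. Let $\theta^\circ$ be a grid point within $1/N$ of $\theta$. The minimality of $\hat\theta$ and (\ref{Y}) give
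\[
\|F(\hat\theta)\|_F\le\|F(\theta^\circ)\|_F+4\Gamma\Lambda\delta\le\frac{\Lambda_1}N+4\Gamma\Lambda\delta\le\kappa\epsilon .
\]
By (\ref{sep}),
\[
d(\theta,\hat\theta)<\epsilon=\frac{320000\,\Gamma^2W^2\Lambda^4\sqrt{6pV}}{\gamma^2\sqrt N}.
\]
Since $s\le2np$ and $W\le4nD$, the numerator is bounded by a constant $C$ with the stated properties.
\eop

\end{document}
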